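# Converse Theorems on Invariance and Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartwright (2003) showed that in linear systems an equation is causally correct just in case it is invariant under interventions on its independent variables, taken singly or together. I determine which families of laws allow a test of this kind. Take any family of continuous laws for real-valued quantities that is closed under substitution, lets two causes operate together, and privileges no value. In acyclic systems with arbitrary allowed ranges, invariance under interventions on at most *k* quantities at a time guarantees correctness if and only if the quantities can be rescaled so that every law is a polynomial of degree at most *k*. If all the quantities are of one kind, either the laws are linear on some scale or no bound *k* will do. The polynomial characterization extends to vector quantities when the laws are smooth and one of them can be solved for each of its two causes. Finally, for the real-valued families, suppose that some causes are hidden and only distributions are observed. Then experiments of bounded size determine the results of all experiments if and only if the laws are linear on some scales.

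## 1. Introduction.

### 1.1. The Project.

Cartwright (2003) asked exactly when invariance under intervention shows a causal-law claim to be correct. Her first theorem concerns deterministic systems with linear laws. There a true equation is causally correct just in case it stays true when its independent variables are set from outside, one at a time or in combination. She treated linearity as a provisional restriction and proposed more general systems as the next subject for study.

Part of the generalization comes free. If we can set all the putative causes at once, to every combination of values, we can simply read off the law. But we can seldom do this for more than a handful of causes. The linear theorem is a usable test because it lets small interventions vouch for large ones. So we should like to know which laws share this feature.

The same question has arisen in work on learning from experiments. When there are hidden causes, single interventions suffice for linear models (Hyttinen, Eberhardt, and Hoyer 2012), while unrestricted models can require interventions on all but one of the observed variables (Eberhardt 2013). Saengkyongam and Silva (2020) and Kekić, Garrido Mejia, and Schölkopf (2025) found nonlinear cases in which single interventions are enough, and the latter ask what restrictions on a class of models make this possible. These positive results give sufficient conditions. The nonlinear ones depend on noise terms or contributions being additive, a feature that is lost when one law is substituted into another.

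Closure under substitution is Cartwright's transitivity axiom, and there is good reason to keep it. It says that our assumptions about the form of the laws survive when an intermediate cause goes unmeasured. In this paper I keep it, drop linearity, and prove conditions that are necessary as well as sufficient. For real-valued quantities, under the four assumptions of Section 1.2, the results are these.

1. Interventions on at most $k$ quantities at a time give a sound invariance test exactly when the laws are polynomials of degree at most $k$ on suitable scales.
2. With one kind of quantity there are only two cases. Either the laws are linear on some scale, or for every $n$ there is an incorrect equation in $n$ putative causes that survives every intervention on $n-1$ of them.
3. When only distributions are observed, even the polynomial cases disappear. Experiments of bounded size suffice only for linear laws.

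I also prove the first result for quantities with several components, assuming smoothness and solvability.

The interest lies in the necessity. The assumptions do not mention addition or a preferred scale, and for real-valued quantities they do not require differentiability. The scales are produced by the proof. Within these assumptions, then, Cartwright's one-at-a-time test has no nonlinear generalization.

Several ideas come from elsewhere. That the last corner of a cube should be fixed by the other corners is the theme of supernilpotence in universal algebra (Bulatov 2001; Aichinger and Mudrinski 2010; Moorhead 2021), and Lemma 6 is a standard construction from that subject. The same theme leads to nilpotent and polynomial structure in the theory of Host and Kra (2005) and in its noncompact forms (Candela, González-Sánchez, and Szegedy 2023). Where addition and subtraction are given in advance, the passage from vanishing differences to polynomials is Fréchet's (1909). The division into linear and fully flexible cases recalls the trichotomy of Peterzil and Starchenko (1998) for o-minimal structures. My proofs rely on two substantial published results, one of Debreu and one of Sternberg, which I state where they are used.

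### 1.2. The Nature of Causal Theories.

Quantities come in *kinds*, and there may be any number of kinds. Except in Section 2.3, the values of each kind form an open interval of real numbers. A *theory* is a set of functions, which I call its *forms*. Each form takes finitely many arguments of specified kinds and yields a value of a specified kind. A form is *internal* to a kind if its arguments and its value are all of that kind.

A form is *responsive* at a point if, on some open box around the point, it is strictly monotone in each argument when the others are held fixed. I assume the following.

> **A₁: Continuity.** Every form is continuous.
>
> **A₂: Transitivity.** Constants and coordinate projections are forms. Substituting forms for the arguments of a form, with kinds respected, yields a form.
>
> **A₃: Joint causation.** Each kind has a two-place internal form that is responsive at some point.
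>
> **A₄: No privileged values.** For any values $a,c$ of one kind, some one-place internal form is responsive at $a$ and takes $a$ to $c$.

The last two hold if, for instance, each kind allows sums on the real line, or products of positive numbers, or averages. They also allow laws with thresholds, plateaus, and reversals. Composing the forms supplied by A₃ and A₄ gives:

> **(J)** For any values $a,b,c$ of one kind, some two-place internal form is responsive at $(a,b)$ and has the value $c$ there.

A *scale* for a kind is a continuous, strictly monotone map of its values into the real line. To say that a form is polynomial on given scales is to say that it is so when its arguments and value are expressed on those scales. "Linear" always allows a constant term.

A *system* of the theory is a finite list of quantities $q_1,\dots,q_m$. Each has a kind and an *allowed range*, which is any set of at least two values of that kind. Each is either exogenous or governed by a law
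$$q_j \;\mathrm{c}{=}\; g_j(q_1,\dots,q_{j-1}),$$
where $g_j$ is a form that takes allowed values to allowed values. The sign $\mathrm{c}{=}$ is Cartwright's and marks the effect on the left. A *situation* is an assignment of allowed values to the exogenous quantities.

Ranges may be intervals, but they may also consist of two levels, as in a treatment/control experiment. The counterexamples for general theories use two-level ranges. Section 2.3 shows that for solvable theories this restriction can be removed.

## 2. Causal-Law Variation, Invariance, and the Degree of the Laws.

### 2.1. The First Definitions.

A *test system* results from *setting* some quantities, that is, replacing the law or exogenous status of each by a fixed allowed value. An *equation* has the shape
$$y=h(x_1,\dots,x_n),$$
where $y,x_1,\dots,x_n$ are distinct quantities and $h$ is a form. It is *$k$-invariant* if it holds in every situation, both in the original system and in every test system that sets at most $k$ of the $x_i$. Throughout, $k\ge1$.

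Start with $y$ and substitute laws repeatedly, stopping at the $x_i$ and at exogenous quantities. By A₂ the result is a form $F(x,w)$, where $w$ lists the exogenous quantities other than the $x_i$. Call it the *derived law*. The relation $y=F(x,w)$ holds whichever of the $x_i$ are set. The equation is *causally correct* if $h(x)=F(x,w)$ for all allowed $x$ and $w$.

A correct equation is therefore $k$-invariant for every $k$. I say that the *$k$-fold test is sound* for a theory if the converse holds: in every system of the theory, every $k$-invariant equation is causally correct.

### 2.2. The First Theorems.

> **Theorem 1a.** For a theory satisfying A₁–A₄, the $k$-fold test is sound if and only if there are scales on which every form is a polynomial of degree at most $k$.

> **Theorem 1b.** For a theory with one kind satisfying A₁–A₄, exactly one of the following holds.
>
> (i) Every form is linear on one common scale, and the 1-fold test is sound.
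>
> (ii) There are values $a\ne b$ such that, for every $n$ and every point of $\{a,b\}^n$, two $n$-place forms differ at that point and agree at all the other points of $\{a,b\}^n$. No $k$-fold test is sound.
>
> In case (ii), if some two-place form is responsive everywhere, then for every $n$ the tables of values that forms take on $\{a,b\}^n$ fill an open box in $\mathbb R^{2^n}$.

The last sentence concerns experimental plans of every sort. For a linear law, $n+1$ cells of a two-level factorial experiment fix all the rest. For a law whose table lies inside the box, a plan that omits even one of the $2^n$ cells cannot certify it, however the other cells are chosen.

#### Polynomial → Sound

This direction is a degree count.

> **Lemma 1.** Fix a situation, and let $e$ be a polynomial of degree at most $k$ in the quantities $x_1,\dots,x_n$. If $e(x)=0$ in the system and in every test system that sets at most $k$ of the $x_i$, then $e$ vanishes on the whole product of their ranges.

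*Proof.* Suppose not. Go through the $x_i$ in causal order, fixing each value in turn so that $e$ does not vanish identically on the product of the remaining ranges.

At stage $i$, let $\nu$ be the value that $x_i$ would take if left alone. It depends only on the situation and the earlier settings. If putting $x_i=\nu$ does not make the current function vanish identically, leave $x_i$ alone. Otherwise set it to an allowed value $v$ that does not. In this second case, on the remaining ranges,
$$e|_{x_i=v}=e|_{x_i=v}-e|_{x_i=\nu}.$$
The right-hand side has lower degree than the current polynomial, and we continue with it.

Each setting lowers the degree and the function never becomes zero, so there are at most $k$ settings. In the resulting test system $e(x)\neq0$, a contradiction. Q.E.D.

If all forms have degree at most $k$, apply the lemma in each situation to $e(x)=F(x,w)-h(x)$. Every $k$-invariant equation is then correct.

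#### Sound → Polynomial

Soundness enters through one consequence.

> **Lemma 2.** Suppose the $k$-fold test is sound, $n>k$, and $a_i\neq b_i$ for $i=1,\dots,n$. If two forms $p,q$ agree at every point of $\prod_i\{a_i,b_i\}$ other than $(b_1,\dots,b_n)$, they agree there too.

*Proof.* Give $x_i$ the range $\{a_i,b_i\}$ and the law $x_i\;\mathrm{c}{=}\;a_i$, and let $y\;\mathrm{c}{=}\;p(x)$. The equation $y=q(x)$ is $(n-1)$-invariant, and hence correct. Q.E.D.

For the next two lemmas let there be one kind, with interval $I$. The idea is to ask whether a background factor can alter the way other causes trade off against each other. Call an ordered pair $(a,b)$ of values *revealing* if there are a form $P(x,z)$, with $x\in I^m$, and a continuous path $\kappa$ in $I^m$, such that
$$P(\kappa(s),a)\text{ is constant in } s,\qquad P(\kappa(s),b)\text{ is not.}$$
Necessarily $a\neq b$. Call a point $\omega\in\{a,b\}^n$ *free* if there is a collection of $n$-place forms that agree at all the other points of $\{a,b\}^n$ and whose values at $\omega$ include an open interval.

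> **Lemma 3.** If $(a,b)$ and $(b,a)$ are both revealing, every point of every $\{a,b\}^n$ is free.

*Proof.* Use induction on $n$. For $n=0$ the constants suffice.

Suppose $\omega\in\{a,b\}^n$ is free. Composing with a form from A₄, we can make the interval of values at $\omega$ surround any value we choose. Let $P$ and $\kappa=(\kappa_1,\dots,\kappa_m)$ witness that $(a,b)$ is revealing. Choose $s_0$ such that $P(\kappa(s),b)$ is constant on no neighborhood of $s_0$.

For each $i\le m$ and each $v$ near $\kappa_i(s_0)$, take a form $r^i_v$ with $r^i_v(\omega)=v$ whose values at the other points of $\{a,b\}^n$ do not depend on $v$. For $s$ near $s_0$ put
$$R_s(x,z)=P\big(r^1_{\kappa_1(s)}(x),\dots,r^m_{\kappa_m(s)}(x),z\big).$$
At points of $\{a,b\}^{n+1}$ with $x\neq\omega$, this is independent of $s$. At $(\omega,a)$ it equals $P(\kappa(s),a)$, which is also independent of $s$. At $(\omega,b)$ it equals $P(\kappa(s),b)$, which covers an open interval. So $(\omega,b)$ is free. Exchanging $a$ and $b$ shows that $(\omega,a)$ is free. Q.E.D.

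> **Lemma 4.** If no pair is revealing in both orders, every form is linear on one common scale.

I use the following theorem (Debreu 1960; see also Wakker 1989, chapter III). Let $t$ be a continuous real function on a product of three intervals, depending on each coordinate. Suppose that the ordering $t$ induces on any subset of the coordinates is independent of the values at which the remaining coordinates are fixed. Then there are continuous $u_1,u_2,u_3$ such that $t(v)\le t(v')$ if and only if $\sum_i u_i(v_i)\le\sum_i u_i(v'_i)$.

*Proof of Lemma 4.* We first record the hypothesis in a convenient shape.

> **(N)** Let $P(x,y,z)$ be a form, where $x$ may be a list. Suppose $P(\cdot,\cdot,a)$ and $P(\cdot,\cdot,b)$ are strictly monotone in $y$ throughout an open box. If the first is constant along a path in the box, so is the second.

Suppose (N) fails along $(x(s),y(s))$. Then $(a,b)$ is revealing. Choose $s_0$ such that the second function is constant on no neighborhood of $s_0$. By strict monotonicity, for $s$ near $s_0$ there is a continuous $y'(s)$, staying in the box, with
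$$P(x(s),y'(s),b)=P(x(s_0),y(s_0),b).$$
We have $y'(s_0)=y(s_0)$, but $y'(s)\ne y(s)$ for some such $s$. So $P(x(s),y'(s),a)$ is not constant, and $(b,a)$ is revealing too. This proves (N).

*Step 1: A local scale.* Fix a value $o$. By (J) there is a form $f$, responsive at $(o,o)$, with $f(o,o)=o$. Choose open intervals $N\subseteq N_0$ around $o$ such that $f$ is strictly monotone in each argument on $N_0^2$ and $f(N^2)\subseteq N_0$. Then
$$t(x,y,z)=f(f(x,y),z)$$
is strictly monotone in each argument on $N^3$. By continuity each direction of monotonicity is the same throughout $N^3$. This gives Debreu's condition for single coordinates.

Now hold any one argument at $a\in N$, and call the function of the other two $t_a$. Its level sets are path-connected. For if $(x_0,y_0)$ and $(x_1,y_1)$ lie on one level, then for each $x$ between $x_0$ and $x_1$ exactly one $y$ between $y_0$ and $y_1$ gives that level, and this $y$ depends continuously on $x$.

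By (N), two points tied under $t_a$ are therefore tied under $t_b$ for every $b\in N$. So the difference between the values at two given points is either zero for every value of the fixed argument or zero for none, and by continuity it keeps its sign. This gives Debreu's condition for pairs.

His theorem now supplies continuous, strictly monotone $\varphi,\psi$ on $N$, which we take to vanish at $o$, such that on $N^2$
$$f(x,y)=f(x',y')\iff\varphi(x)+\psi(y)=\varphi(x')+\psi(y').\tag{1}$$

*Step 2: Forms that fix $o$ are locally additive.* Let $p$ be an $m$-place form with $p(o,\dots,o)=o$. Choose an open interval $N'$ around $o$ so small that $p$ maps $(N')^m$ into $N$, with $-\varphi(p)\in\psi(N)$ there.

Single out any argument of $p$ and write $p(x,z)$. For $a\in N'$ put $y(x)=\psi^{-1}(-\varphi(p(x,a)))$. By (1), $f(p(x,a),y(x))$ is constant on the graph of $y(x)$, and this graph is path-connected. By (N), $f(p(x,b),y(x))$ is also constant there, for each $b\in N'$. By (1) again,
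$$\varphi(p(x,b))-\varphi(p(x,a))$$
is independent of $x$. Since this holds for each argument, near $(o,\dots,o)$ we have
$$\varphi(p(x_1,\dots,x_m))=\sum_i\varphi(p(o,\dots,o,x_i,o,\dots,o)).\tag{2}$$

*Step 3: They are locally linear.* Let $g$ be a one-place form that fixes $o$, and put $\hat g=\varphi\circ g\circ\varphi^{-1}$. Apply (2) to $f$ and to $g\circ f$. With $\xi=\varphi(f(x,o))$ and $\eta=\varphi(f(o,y))$ we obtain
$$\hat g(\xi+\eta)=\hat g(\xi)+\hat g(\eta).$$
Both $\xi$ and $\eta$ range over neighborhoods of $0$, and $\hat g$ is continuous. So $\hat g$ is linear near $0$. By (2), every form that fixes $o$ is linear in $\varphi$ near $(o,\dots,o)$.

*Step 4: A global scale.* For each value $c$, use A₄ to choose $g_c$ responsive at $c$ with $g_c(c)=o$, and $h_c$ responsive at $o$ with $h_c(o)=c$. For $c=o$ take both to be the identity. Near $c$ put $\varphi_c=\varphi\circ g_c$. By Step 3, $\varphi_c\circ h_c$ is a nonzero multiple of $\varphi$ near $o$.

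If $p(c_1,\dots,c_m)=d$, the form $g_d(p(h_{c_1}(x_1),\dots,h_{c_m}(x_m)))$ fixes $o$. Step 3 therefore gives:

> **(L)** Near $(c_1,\dots,c_m)$, the function $\varphi_d\circ p$ is linear in $\varphi_{c_1},\dots,\varphi_{c_m}$.

It remains to fit these local scales together. Every $e$ close enough to $o$ is $f(o,y)$ for some $y$ close to $o$. The form $\ell(x)=f(x,y)$ then maps a neighborhood of $o$ homeomorphically onto a neighborhood of $e$. Near $o$, the function $\varphi\circ\ell$ is linear in $\varphi$ by Step 3 applied to $f$, and $\varphi_e\circ\ell$ is linear in $\varphi$ by (L). Hence $\varphi$ is linear in $\varphi_e$ near $e$.

Restrict each $\varphi_c$ to an open interval around $c$ on which $g_c$ is strictly monotone and takes only such values $e$. Let $c'$ be in this interval, and put $e=g_c(c')$. Near $c'$, the function $\varphi_c=\varphi\circ g_c$ is linear in $\varphi_e\circ g_c$, which by (L) is linear in $\varphi_{c'}$.

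So any two of the local scales are linearly related near each point of their overlap, and hence on the whole overlap, which is an interval. Adjusting units and origins successively along $I$, we join them into one continuous function. It is locally strictly monotone and so is a scale. On this scale every form is locally linear by (L), and hence linear. Q.E.D.

*Proof of Theorem 1b.* If no pair is revealing in both orders, Lemmas 4 and 1 give (i). Otherwise Lemmas 3 and 2 give (ii). The two cases exclude each other, since they disagree about the 1-fold test.

For the last sentence, iterate the everywhere responsive form to obtain one with $2^n$ arguments. Into the argument indexed by $\omega$, substitute the forms $r^\omega_{v_\omega}$ that witness the freedom of $\omega$, where $r^\omega_{v}(\omega)=v$. The value of the resulting form at $\omega$ depends only on $v_\omega$, continuously and strictly monotonically. So the tables cover a product of open intervals. Q.E.D.

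Now allow any number of kinds. Given scales, the *mixed difference* of an $n$-place form $p$ between points $a$ and $b$ is
$$\sum_{T\subseteq\{1,\dots,n\}}(-1)^{n-|T|}p(x^T),$$
where $x^T$ has coordinates $b_i$ for $i\in T$ and $a_i$ otherwise.

> **Lemma 5.** Suppose the internal forms of each kind are linear on a scale for that kind.
>
> (i) For each $j\ge0$, each kind has a form $S_j(z_1,\dots,z_{2^j})=\lambda\sum_i z_i+\mu$ with $\lambda\neq0$.
>
> (ii) If all mixed differences of all $(k+1)$-place forms vanish, every form is a polynomial of degree at most $k$.

*Proof.* (i) The form from A₃ is $f(x,y)=\alpha x+\beta y+\gamma$ with $\alpha\beta\neq0$. For a fixed value $c$,
$$f(f(c,x),f(y,c))=\alpha\beta(x+y)+\text{constant}.$$
Iterate this form.

(ii) Let $p$ be an $m$-place form and $c$ a point of its domain. Iterating (J) gives, for each $l\le m$, a $(k+1)$-place internal form $\sigma_l$ with value $c_l$ at $(c_l,\dots,c_l)$. It is linear with nonzero coefficients. Substitute $\sigma_l(z_{l,1},\dots,z_{l,k+1})$ for the $l$th argument of $p$.

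Given any indices $l_1,\dots,l_{k+1}$, repetitions allowed, the variables $z_{l_1,1},\dots,z_{l_{k+1},k+1}$ are distinct. The mixed difference in these variables, with the others fixed, vanishes by hypothesis. So near $c$ every $(k+1)$-fold difference of $p$ along coordinate directions, with small steps, is zero.

Thus all partial derivatives of $p$ of order $k+1$ vanish in the sense of distributions. Since $p$ is continuous and its domain is connected, it is a polynomial of degree at most $k$. Q.E.D.

*Proof of Theorem 1a.* Sufficiency was shown above. Suppose the $k$-fold test is sound. The internal forms of any one kind make a theory satisfying A₁–A₄ for which the test is sound. By Theorem 1b they are linear on some scale. Adopt these scales.

Let $p$ be a $(k+1)$-place form and fix a point $a$. Write $x^T$ now for the list with the variables $x_i$ in the places $i\in T$ and the constants $a_i$ elsewhere. Define two forms
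$$P(x)=S_k\big(p(x^T):|T|\text{ even}\big),\qquad Q(x)=S_k\big(p(x^T):|T|\text{ odd}\big).$$
The difference $P(x)-Q(x)$ is a nonzero constant times the mixed difference of $p$ between $a$ and $x$. It vanishes whenever some $x_i=a_i$. By Lemma 2 it vanishes everywhere. Lemma 5(ii) finishes the proof. Q.E.D.

We can also say how the nonlinear laws must be arranged.

> **Corollary.** Suppose the equivalent conditions of Theorem 1a hold. Give each kind a *weight*, the largest degree of a form with values of that kind. Then in every form, the weights of the factors of any monomial add up to at most the weight of the form's value.

*Proof.* Let $D$ be the largest such sum in a form $p$. For each argument of $p$, substitute a form of the largest degree available, using separate variables. The leading homogeneous parts of the substituted forms are nonconstant polynomials in disjoint variables, so they are algebraically independent. The result therefore has degree exactly $D$, and $D$ is at most the weight of its value. Q.E.D.

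Conversely, assign the kinds any weights in $\{1,\dots,k\}$. The real polynomials that respect these weights satisfy A₁–A₄ and have degree at most $k$. Lengths, areas, and volumes, with weights 1, 2, and 3, are the familiar pattern. A nonlinear law always leads to a kind of greater weight, which is why none is possible with a single kind.

### 2.3. Quantities with Several Components.

A quantity may be a vector whose components cannot be set separately. Let there be one kind, whose values form a connected, simply connected smooth manifold $M$ of dimension $d\ge1$. The definitions of Section 2.1 apply unchanged.

Call a theory *solvable* if some two-place form $f$ is bijective in each argument, and the two functions that solve $f(x,y)=z$ for $x$ and for $y$ are also forms.

> **Theorem 1c.** Suppose a theory on $M$ is solvable, satisfies A₂, and has only smooth forms. The $k$-fold test is sound if and only if some diffeomorphism of $M$ with $\mathbb R^d$ makes every form a polynomial map of degree at most $k$. This remains true if only systems in which every range is $M$ are considered.

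Here the intermediate degrees can occur with one kind. On $\mathbb R^3$, take the theory generated by the group product
$$(x_1+y_1,\;x_2+y_2,\;x_3+y_3+x_1y_2)$$
and its inverse operation. Its forms have degree at most 2, so the 2-fold test is sound. The 1-fold test is not, because the commutator of two elements is trivial whenever either is the identity but is not always trivial.

Sufficiency is Lemma 1, applied to each component of the error. Its proof works equally well when the $x_i$ are vectors.

For necessity, choose values $u,v$ and put $o=f(u,v)$. Define a form $x\cdot y$ by
$$f(s,v)\cdot f(u,t)=f(s,t).$$
Then $o\cdot x=x\cdot o=x$. There are also forms $x/y$ and $x\backslash y$ that solve $z\cdot y=x$ and $x\cdot z=y$ for $z$. In particular, $x/x=o$ and $x/o=x$.

Put $n=k+1$. Take a form $r(x_1,\dots,x_n)$, in which each $x_i$ is now a block of variables, and two values $x_i^0,x_i^1$ for each block. The table
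$$\omega\mapsto r(x_1^{\omega_1},\dots,x_n^{\omega_n}),\qquad\omega\in\{0,1\}^n,$$
is a *cube*. Its *top* is the corner $(1,\dots,1)$.

> **Lemma 6.** Suppose the $k$-fold test is sound for systems with unrestricted ranges. A cube that equals $o$ at every corner other than the top equals $o$ at the top.

*Proof.* Put $r_0=r$, and define
$$r_i(x)=r_{i-1}(x)\,/\,r_{i-1}(x\text{ with block }i\text{ replaced by }x_i^0).$$
By induction, $r_i$ agrees with $r$ at all the corners, and it equals $o$ whenever $x_j=x_j^0$ for some $j\le i$.

Take a system whose laws give the variables of block $i$ the constant values $x_i^0$, with $y\;\mathrm{c}{=}\;o$. Setting at most $k$ quantities leaves one of the $n$ blocks untouched. So $y=r_n(x)$ is $k$-invariant, and by soundness $r_n$ is identically $o$. Q.E.D.

This lemma does not use smoothness. Applying it to $p/q$, for the two forms in Theorem 1b(ii), shows that in a solvable theory those failures persist when every value is allowed.

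*Proof of necessity in Theorem 1c.*

*Step 1: A chart.* The form $\delta(x)=x\cdot x$ fixes $o$, and its derivative there is twice the identity. By Sternberg's (1957) theorem, a smooth map with such a fixed point is locally smoothly conjugate to its derivative. So there is a chart around $o=0$ in which $\delta(x)=2x$.

*Step 2: Small cubes form a linear space.* A *family* is a smooth map into $M^{2^n}$ obtained by fixing a form and letting its block values depend smoothly on finitely many real parameters. Applying a form corner by corner to several families gives a family, since we can concatenate their blocks.

Choose a family $\sigma$ and a parameter value $\theta_0$ at which the derivative has the largest possible rank $\rho$. Dividing by the fixed cube $\sigma(\theta_0)$, we may suppose that $\sigma(\theta_0)$ is the constant cube $o$. By maximality the rank is constant near $\theta_0$. So the local image of $\sigma$ is a $\rho$-dimensional submanifold $\Sigma$.

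Let $\tau$ be any family with $\tau(\eta_0)=o$. The family $\sigma(\theta)\cdot\tau(\eta)$ also has constant rank $\rho$ near $(\theta_0,\eta_0)$. Its local image is a $\rho$-dimensional submanifold that contains $\Sigma$ near $o$, and so coincides with $\Sigma$ there. Putting $\theta=\theta_0$ shows that $\tau(\eta)\in\Sigma$ for $\eta$ near $\eta_0$.

Taking $\tau=\delta\circ\sigma$ shows that $\Sigma$ is locally invariant under doubling. Write $\Sigma$ as the graph of a smooth function $\gamma$ over its tangent space $W$ at $0$. Then $\gamma(2w)=2\gamma(w)$ for small $w$, so
$$\gamma(w)=\lim_{j\to\infty}2^j\gamma(2^{-j}w)=0.$$
Thus $\Sigma$ coincides with $W$ near $0$. Every family through $o$ lies locally in $W$. Moreover, the small elements of $W$ themselves make up a family, by a local section of $\sigma$.

*Step 3: Forms are locally polynomial.* Small tables that depend on only one coordinate $\omega_i$ make up a family. So $W$ contains all the tables $x+\sum_i\omega_ih_i$.

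For $T\subseteq\{1,\dots,n\}$, let $w^T(\omega)$ be the value of the table $w$ at the corner obtained by changing $\omega_i$ to $0$ for every $i\notin T$. This operation takes families to families, so it takes $W$ into $W$. For $w\in W$, the table
$$\sum_T(-1)^{n-|T|}w^T$$
therefore lies in $W$. It vanishes away from the top, and at the top it equals the alternating sum of the entries of $w$. Small multiples of it are cubes. By Lemma 6, that alternating sum is zero.

Let $p$ be a form that fixes $o$. Applied to small tables of the shape $x+\sum_i\omega_ih_i$, it yields an element of $W$. So all its small $(k+1)$-fold differences vanish. Hence $p$ agrees near $0$ with a polynomial map $\hat p$ of degree at most $k$.

*Step 4: Forms are analytic.* Choose a small ball $U$ in the chart on which the product and both divisions are polynomial. For any form $p$ and point $c=(c_1,\dots,c_m)$, the form
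$$z\mapsto p(c)\,\backslash\,p(c_1\cdot z_1,\dots,c_m\cdot z_m)\tag{3}$$
fixes $o$, and so is polynomial near $0$.

Use the maps $\alpha_c(x)=c\cdot x$, for $x\in U$, as charts. If $e=c\cdot x_0$ with $x_0\in U$, then $\alpha_e^{-1}\circ\alpha_c$ is a composite of two maps. The first is the polynomial $x\mapsto x_0\backslash x$. The second is $z\mapsto e\backslash(c\cdot(x_0\cdot z))$, which is polynomial near $0$ by (3). So this local diffeomorphism is analytic near $x_0$.

The charts thus give $M$ a real-analytic structure. By (3), every form is analytic in it.

*Step 5: The chart is global.* Define $\chi:\mathbb R^d\to M$ by $\chi(x)=\delta^j(2^{-j}x)$ for any sufficiently large $j$. This map is analytic. Shrinking $U$ if necessary, it is the identity on $U$. By analytic continuation, for every form $p$ that fixes $o$,
$$p(\chi(x_1),\dots,\chi(x_m))=\chi(\hat p(x_1,\dots,x_m))$$
everywhere.

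The polynomial versions of the product and the divisions satisfy the division identities near $0$, and hence throughout $\mathbb R^d$. I use the same symbols for them. For $e\in M$,
$$\chi^{-1}(e\cdot U)=\bigsqcup_{\chi(c)=e}c\cdot U.$$
Indeed, if $\chi(z)=e\cdot u$ with $u\in U$, then $u$ is uniquely determined, and $z=c\cdot u$ for exactly one $c$, namely $z/u$, which satisfies $\chi(c)=e$. Each piece $c\cdot U$ is mapped diffeomorphically onto $e\cdot U$. So $\chi$ is a covering of the connected manifold $M$. Since $M$ is simply connected, $\chi$ is a diffeomorphism.

In these coordinates, every form that fixes $o$ has degree at most $k$. Finally, suppose $p(o,\dots,o)=c$. The form $(p(x)/c)\cdot y$ fixes $o$, and putting $y=c$ in it recovers $p$. Q.E.D.

## 3. Hidden Causes and the Prediction of Distributions.

### 3.1. Equations That Omit Causes.

I return to real-valued quantities. So far an equation has had to hold exactly, although we rarely know a complete set of causes.

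Cartwright closes her paper by suggesting that, in linear systems, correct prediction of first differences under causal-law variation should certify the coefficients of an incomplete equation. Lemma 1 confirms this, with one caveat. Suppose that in some one situation, $y-\sum_i a_ix_i$ has the same value in the original system and in every test system that sets a single $x_i$. Apply the lemma to $F(x,w)-\sum_i a_ix_i$ minus that value. Since each range has two members, the $a_i$ must be the coefficients of the $x_i$ in the derived law.

The caveat is that the situation must stay the same. As she stresses, this requires holding fixed exogenous factors of which we may know nothing. Randomized experiments replace that requirement by a comparison of distributions. We should therefore ask what small experiments can establish when distributions are all we see.

### 3.2. The Second Definitions.

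A *probabilistic system* is a system together with a probability distribution over its situations and a list of *observed* quantities. The other quantities are *hidden*. An *experiment* sets some of the observed quantities, possibly none. Its *result* is the joint distribution of all the observed quantities.

I say that *$k$-fold experiments suffice* for a theory if the following holds. Take any two of its probabilistic systems with the same observed quantities, kinds, and observed ranges. If they give the same result in every experiment that sets at most $k$ quantities, they give the same result in every experiment.

### 3.3. The Second Theorem.

> **Theorem 2.** Let a theory with any number of kinds satisfy A₁–A₄. If there are scales on which all its forms are linear, 1-fold experiments suffice. If not, no $k$-fold experiments suffice.
>
> In the latter case, for every $n\ge2$ there are two probabilistic systems, each with independent exogenous quantities and with observed quantities $x_1,\dots,x_n,y$, such that:
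>
> (i) left alone, the $x_i$ are independent and take each of two values with probability $1/2$;
>
> (ii) the systems give the same result in every experiment that leaves at least one $x_i$ alone;
>
> (iii) they give different distributions for $y$ in an experiment that sets all the $x_i$.

By (i), the trouble is not that some combination of causes never occurs. Every combination is observed.

#### Linear → Experiments Suffice

This direction is known (see Hyttinen, Eberhardt, and Hoyer 2012), and the argument is short. Substituting for the hidden quantities, write the vector of observed quantities as $x=Bx+\varepsilon$. Here $B$ is acyclic, and setting some quantities leaves the other entries of $\varepsilon$ unchanged.

Changing the setting of $x_i$ from $v$ to $v'$ translates the result by $v'-v$ times the $i$th column of $(\mathrm{Id}-B)^{-1}$. No probability distribution is invariant under a nonzero translation, so single experiments determine every column, and hence $B$. The experiment that sets nothing then determines the distribution of $\varepsilon=(\mathrm{Id}-B)x$. Together these fix the result of every experiment.

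#### Experiments Suffice → Linear

Suppose the theory is not linear on any scales. In both cases below, $t_1,\dots,t_n$ are independent hidden exogenous quantities, each uniform on a set $\{a,b\}$, and
$$x_i\;\mathrm{c}{=}\;t_i.$$
This gives (i). The quantity $y$ will have no effects, so experiments that set $y$ cannot distinguish the two systems.

*Case 1: The internal forms of some kind are not linear on any scale.* Theorem 1b supplies $a,b$ and two forms $p(x,t)$ and $q(x,t)$. On $\{a,b\}^{2n}$ they differ only at the point where every $x_i=b$ and every $t_i=a$. Use $p$ as the law for $y$ in one system and $q$ in the other.

If some $x_i$ is left alone, then $x_i=t_i$, and that point is never reached. This gives (ii). If every $x_i$ is set to $b$, the point is reached with probability $2^{-n}$. The two distributions of $y$ then differ by $2^{-n}$ times a difference of distinct point masses. This gives (iii).

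*Case 2: The internal forms of each kind are linear on some scale.* Adopt these scales. Some form is not linear on them. By Lemma 5(ii) with $k=1$, there are a two-place form $p$ and values $a,b,c,d$ with
$$D=p(b,d)-p(a,d)-p(b,c)+p(a,c)\neq0.$$
By Lemma 5(i), filling spare places with constants, there is a form
$$G(x_1,\dots,x_n,u)=\lambda\sum_i p(x_i,u)+\mu,\qquad\lambda\neq0.$$

For each $T\subseteq\{1,\dots,n\}$, let $x^T$ have $x_i$ in the places $i\in T$ and $t_i$ elsewhere. Add independent hidden exogenous quantities $u_T$, each equal to $d$ with probability $\pi$ and to $c$ otherwise. The laws for $y$ in the two systems are
$$y\;\mathrm{c}{=}\;S_{n-1}\big(G(x^T,u_T):|T|\text{ even}\big),$$
$$y\;\mathrm{c}{=}\;S_{n-1}\big(G(x^T,u_T):|T|\text{ odd}\big).$$

Condition on $t$, which fixes $x$ in any given experiment. Suppose $x_i=t_i$ for some $i$. Adding or removing $i$ pairs each even $T$ with an odd one that has the same $x^T$. The $u_T$ are independent and identically distributed, so the two conditional distributions of $y$ agree. This gives (ii).

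Now set every $x_i$ to $b$. By the same argument, the conditional distributions agree unless every $t_i=a$. On that event,
$$G(x^T,u_T)=\text{a constant depending on }T\;+\;\lambda\,(E+|T|D)\,\mathbf 1[u_T=d],$$
where $E=n\,(p(a,d)-p(a,c))$.

Let $\kappa_n(\pi)$ be the $n$th cumulant of an indicator with probability $\pi$. Cumulants of independent summands add, and those of order at least 2 ignore constants. So the $n$th cumulants of $y$ in the two systems differ by a nonzero constant times
$$\kappa_n(\pi)\sum_T(-1)^{|T|}(E+|T|D)^n=\kappa_n(\pi)\,(-1)^n\,n!\,D^n.$$
The cumulant generating function of the indicator is $\log(1+\pi(e^s-1))$, so $\kappa_n(\pi)=\pi+O(\pi^2)$. Choose $\pi>0$ small enough that this is nonzero.

The two conditional distributions then differ on an event of probability $2^{-n}$ and agree off it. So the unconditional distributions differ, which gives (iii). Q.E.D.

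## 4. Final Remark.

For real-valued theories satisfying A₁–A₄ we now have complete answers. Invariance under interventions on $k$ quantities at a time is a sure mark of causal correctness exactly for laws of degree at most $k$ on suitable scales. With one kind of quantity, or with only distributions to go on, a bounded test of the sort defined here works exactly for linear laws. To trust such a test without reservation is therefore to hold a definite view about the form of the laws.

These are theorems about guarantees. They do not say how often a small experiment will mislead us, or by how much. They also leave out feedback, kinds that are inherently discrete, and vector quantities whose laws are not smooth or not solvable. And they leave room for assumptions, such as additive noise, that hold only for a privileged list of variables and are lost when some of those variables go unmeasured.

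The results bear on one further question. Cartwright wondered whether varying a law really differs from varying an exogenous value within a larger system. The usual way to reduce the first to the second is to add a switch: a form $s(x,u)$, with values of the same kind as $x$, that passes $x$ on at one value of $u$ and is constant at another. By the Corollary, in a theory of Section 2.2 with a sound bounded test, any such form must be $\alpha x+g(u)$ on the chosen scales, with $\alpha$ fixed. So it cannot be a switch. This does not tell us how to classify a particular laboratory procedure. It does show that the theories in which bounded invariance tests work cannot remove her distinction in the usual way.
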